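# The Computational Threshold of the Loop Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The Loop Series (LS) expresses the error of Belief Propagation (BP) as a sum over generalized loops. Ahn, Chertkov and Shin approximated its 2-regular part in polynomial time, under assumptions on the weights, and proposed a Markov chain for the full series without a guarantee. We determine how far any guarantee for the full series can go. Consider pairwise binary models of maximum degree $\Delta$, given with a BP fixed point whose marginals lie in $[\tau,1-\tau]$ and whose edge weights are at most $\rho$. Let

$$\rho_c=\frac{\sinh(u/\Delta)}{\sinh(u-u/\Delta)},\qquad u=\log\frac{1-\tau}{\tau}.$$

For all $\Delta\ge3$, $\tau<1/2$ and $\rho>\rho_c$, the LS is NP-hard to approximate within an exponential factor, even at stable fixed points. Sampling generalized loops is #BIS-hard, even when no weight is negative. Conversely, for every $\Delta\ge 3$ and $\tau\le1/(1+6^\Delta)$, we give a deterministic approximation scheme for all $\rho<\rho_c$, so the threshold is exact. For the remaining $\tau$ the scheme works up to $(1-o(1))\rho_c$ as $\Delta\to\infty$. It allows interactions and fields of both signs, at couplings beyond the tree uniqueness threshold.

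## 1 Introduction

A BP fixed point gives an estimate of the partition function of a graphical model, and the loop calculus of Chertkov and Chernyak [2] gives the exact correction to this estimate. Ahn, Chertkov and Shin [1] proposed to compute the correction by Markov Chain Monte Carlo (MCMC). For 2-regular loops they proved a polynomial running time, provided that edge weights are not too small and that positive and negative terms do not nearly cancel. For the full series they designed a chain based on a cycle basis and tested it experimentally. The full series is hard in the worst case, because partition functions are. We ask which BP fixed points make it tractable, in terms of the quantities that BP returns: the marginals and the edge weights of [1].

Several sufficient conditions are known. Correlation decay applies when all Ising couplings satisfy $(\Delta-1)\tanh|J|<1$ [3]. The Jerrum–Sinclair algorithm applies to attractive models whose fields have one sign [4]. Zero-free regions are available under strong fields [5]. The closest work is that of Midha and Zhang [6], developed further in [7]. It shows that a cluster expansion around BP converges if every loop with $j$ edges has weight at most $e^{-cj}$, where $c$ exceeds a constant of order $\log\Delta$. On the negative side, the results of Sly and Sun [8] cover unbiased fixed points with edge weights above $1/(\Delta-1)$, which is where such fixed points can become unstable. Ferromagnetic models with competing fields are #BIS-hard [9, 10], that is, as hard to approximate as the number of independent sets in a bipartite graph. None of these results locates a threshold for biased fixed points.

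We first prove a lower bound at the value $\rho_c$ displayed above. For biased marginals it lies strictly below $1/(\Delta-1)$, and it tends to zero with $\tau$. So the full series becomes hard while BP is still stable. The idea is that edges of weight $\rho_c$ exactly cancel the field that biases a vertex of degree $\Delta$. This exposes a low-temperature Ising model with two phases, to which the gadgets of [8, 11] apply.

We then prove matching upper bounds by the interpolation method [12, 13]. The difficulty is that the models have different marginals at different vertices and interactions of both signs, so the Lee–Yang theorem does not apply. For small $\tau$ we use Asano–Ruelle contraction [14], which has served for ferromagnetic spin systems and subgraph polynomials in [15, 16]. We choose a different disk at each vertex, and control repulsive edges through the nonnegativity of the pairwise beliefs. For large $\Delta$ we compare the signed series with a ferromagnet in a positive field.

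In summary, the threshold for the full LS is at most $\rho_c$ for all parameters. It equals $\rho_c$ when $\tau\le1/(1+6^\Delta)$, and its ratio to $\rho_c$ tends to one as $\Delta\to\infty$, uniformly in $\tau$.

## 2 Preliminaries

### 2.1 Beliefs and loop calculus

Let $G=(V,E)$ be a graph with $n$ vertices, carrying a pairwise binary model with partition function $Z$. A BP fixed point gives beliefs $\tau_v(x_v)>0$ and $\tau_{u,v}(x_u,x_v)\ge0$, where $\tau_{u,v}$ has marginals $\tau_u$ and $\tau_v$. We label the two states so that $\tau_v(1)\le1/2$, and put

$$a_v=\sqrt{\tau_v(0)/\tau_v(1)}\ge1,\qquad \xi_v(1)=a_v,\qquad \xi_v(0)=-1/a_v .$$

Under $\tau_v$, the variable $\xi_v$ has mean zero and variance one. For $e=(u,v)$, let $\rho_e$ be the mean of $\xi_u\xi_v$ under $\tau_{u,v}$. Then $\tau_{u,v}=\tau_u\tau_v(1+\rho_e\xi_u\xi_v)$, and $|\rho_e|$ is the edge weight $w(e)$ of [1]. Since $\tau_{u,v}(1,1)\geq0$,

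$$\rho_e\ge-\frac1{a_ua_v}.\tag{1}$$

The LS is

$$\frac{Z}{Z_{\rm Bethe}}=Z_{\rm Loop}=\sum_x\prod_v\tau_v(x_v)\prod_{e=(u,v)}(1+\rho_e\xi_u\xi_v)=\sum_{F}w(F),\tag{2}$$

$$w(F)=\prod_{e\in E_F}\rho_e\prod_{v\in V_F}M_{d_F(v)}(a_v).$$

Here $F=(V_F,E_F)$ ranges over the generalized loops, that is, the subgraphs with all degrees $d_F(v)\ge2$, including the empty one. The number $M_d(a_v)$ is the $d$-th moment of $\xi_v$. It satisfies

$$M_0=1,\qquad M_1=0,\qquad M_{d+1}(a)=(a-1/a)M_d(a)+M_{d-1}(a),$$

so it is nonnegative and nondecreasing in $a\ge1$. This form of the series is due to [17, 18].

Every consistent family of beliefs arises from BP. Indeed, the model with factors $\tau_v$ and $1+\rho_e\xi_u\xi_v$ has uniform messages as a fixed point, with $Z_{\rm Bethe}=1$. We therefore take $G$ and rational beliefs as the input.

As in [1], let $Z^\dagger_{\rm Loop}=\sum_F|w(F)|$ and $\pi_{\rm Loop}(F)=|w(F)|/Z^\dagger_{\rm Loop}$. By (1), replacing each $\rho_e$ by $|\rho_e|$ keeps the beliefs nonnegative. Hence $Z^\dagger_{\rm Loop}$ is itself the LS of an instance with the same marginals and edge weights.

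### 2.2 The critical edge weight

Let $\mathcal M(\Delta,\tau,\rho)$ be the class of instances with maximum degree at most $\Delta$, all $\tau_v(1)\in[\tau,1-\tau]$ and all $|\rho_e|\le\rho$. The class grows as $\tau$ decreases. Throughout,

$$a=e^H=\sqrt{\frac{1-\tau}{\tau}},\qquad\kappa=\frac H\Delta,\qquad\rho_c=\rho_c(\Delta,\tau)=\frac{\sinh2\kappa}{\sinh(2(\Delta-1)\kappa)}.$$

We set $\rho_c=1/(\Delta-1)$ at $\tau=1/2$. For $\tau<1/2$ we have $\rho_c<1/(\Delta-1)$. The number $\rho_c$ is the square of the optimal $(2,\Delta)$-hypercontractivity constant of a $\tau$-biased bit [19], although our proofs do not use this fact.

Call an instance *homogeneous* if $\tau_v(1)=\tau$ for all $v$. With $\sigma=1-2x$, we then have $\tau_v\propto e^{H\sigma_v}$ and $\xi_v=(\tanh H-\sigma_v)\cosh H$. For $r\in(-a^{-2},1)$,

$$1+r\xi_u\xi_v\ \propto\ \exp\big(J(r)\sigma_u\sigma_v-k(r)(\sigma_u+\sigma_v)\big),$$

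$$e^{4k(r)}=\frac{1+ra^2}{1+ra^{-2}},\qquad e^{4J(r)}=\frac{(1+ra^2)(1+ra^{-2})}{(1-r)^2}.$$

For $\tau<1/2$ the function $k$ is increasing, $J(r)$ has the sign of $r$, and

$$r=\frac{\sinh2k}{\sinh(2H-2k)},\qquad\tanh k=\tanh J\,\tanh(H-k).\tag{3}$$

The second identity states that $1+r\xi_u\xi_v$ averages to one under $\tau_u$. Thus (2) is a constant multiple of an Ising partition function with couplings $J(\rho_e)$ and fields

$$h_v=H-\sum_{e\ni v}k(\rho_e).\tag{4}$$

By (3), $k(\rho_c)=\kappa$. The corresponding coupling $J_c=J(\rho_c)$ satisfies

$$\tanh J_c=\frac{\tanh\kappa}{\tanh((\Delta-1)\kappa)}>\frac1{\Delta-1}.\tag{5}$$

## 3 Hardness of the full loop series above the threshold

In this section we state the lower bound. By a polynomial-time sampler we mean one that achieves total variation error $\delta$ in time polynomial in the input size and $1/\delta$.

**Theorem 1.** *Let $\Delta\ge3$, $0<\tau<1/2$ and $\rho>\rho_c(\Delta,\tau)$.*

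*(a) There is $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates $Z_{\rm Loop}$ on $\mathcal M(\Delta,\tau,\rho)$ within a factor $e^{cn}$.*

*(b) On the instances of $\mathcal M(\Delta,\tau,\rho)$ with all $w(F)\ge0$, approximating $Z_{\rm Loop}=Z^\dagger_{\rm Loop}$ is #BIS-hard. A polynomial-time sampler for $\pi_{\rm Loop}$ on these instances would give a fully polynomial randomized approximation scheme (FPRAS) for #BIS.*

*For rational $\tau$, both statements hold for homogeneous instances.*

The proof is in Appendix A. It first builds a small pendant graph that produces a field of either sign, and then uses it to wire together two-phase gadgets.

We may take $\rho<1/(\Delta-1)$ in Theorem 1. The linearization of BP is similar to the non-backtracking matrix weighted by $\rho_e$ [20], so the fixed points of the hard instances are stable. We do not claim that they are global optima of the Bethe free energy.

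For $\Delta=3$, the instances built for (b) have no negative terms, and their edge weights are bounded away from zero. They therefore meet the hypotheses under which [1] samples and sums the 2-regular loops in polynomial time. Unless #BIS has an FPRAS, neither guarantee extends to all generalized loops, whatever Markov chain is used.

On its own instances, part (b) is tight for every $\Delta$ and $\tau$. If an instance is homogeneous and $0\le\rho_e\le\rho_c$, then all couplings and all fields (4) are nonnegative, and [4] gives an FPRAS.

## 4 Approximating the full loop series below the threshold

We now treat arbitrary marginals and signs. We first describe the algorithm and then give two regimes in which it succeeds.

### 4.1 Interpolating the loop polynomial

Define $L(\zeta)=\sum_Fw(F)\zeta^{|E_F|}$, so that $L(0)=1$ and $L(1)=Z_{\rm Loop}$. For $T\subseteq E$, let $L_T$ be the same sum restricted to $E_F\subseteq T$.

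**Algorithm 1** (approximation for $Z_{\rm Loop}$ with accuracy $\varepsilon$).

1. Set $j=\lceil C\log(|E|/\varepsilon)\rceil$, where $C$ is a sufficiently large constant.
2. For each connected edge set $S$ with $|S|\le j$ and each $i\le j$, compute
$$c_i(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}[\zeta^i]\log L_T.$$
3. Apply Barvinok's extrapolation from $\zeta=0$ to $\zeta=1$ to the Taylor coefficients $\sum_Sc_i(S)$ of $\log L$.

The following lemma is the standard method of [12, 13].

**Lemma 1.** *Fix $\Delta$ and $\delta>0$. On instances for which $L$ has no zero at distance less than $\delta$ from $[0,1]$, Algorithm 1 is a deterministic fully polynomial approximation scheme (FPTAS) for $Z_{\rm Loop}$.*

*Proof.* By [12, Section 2.2], the first $O_\delta(\log(|E|/\varepsilon))$ Taylor coefficients of $\log L$ yield $\log L(1)$ within $\varepsilon$, in polynomial time. Regard $[\zeta^i]\log L$ as a homogeneous polynomial of degree $i$ in the $\rho_e$. Then $c_i(S)$ collects the monomials whose set of variables is exactly $S$. It vanishes if $|S|>i$. It also vanishes if $S$ is disconnected, because $\log L_S$ is additive over components. There are $|E|e^{O_\Delta(j)}$ connected sets of size at most $j$, and each is processed with $e^{O(j)}$ operations. The weights $w(F)$ are rational functions of the beliefs [1]. ∎

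### 4.2 Reaching the threshold

**Theorem 2.** *Let $\Delta\ge3$, $0<\tau\le1/(1+6^\Delta)$ and $\rho<\rho_c(\Delta,\tau)$. Then $Z_{\rm Loop}$ and $Z^\dagger_{\rm Loop}$ have an FPTAS on $\mathcal M(\Delta,\tau,\rho)$.*

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $\Delta_0$ such that, for all $\Delta\ge\Delta_0$ and all $\tau\in(0,1/2]$, $Z_{\rm Loop}$ and $Z^\dagger_{\rm Loop}$ have an FPTAS on $\mathcal M(\Delta,\tau,(1-\epsilon)\rho_c)$.*

The proofs are in Appendices B and C. Neither theorem assumes anything about cancellation between positive and negative loops.

For example, let $\Delta=3$ and allow all marginals between $1/1001$ and $1000/1001$. The full series has an FPTAS for edge weights bounded by any $\rho<10/101$, and it is NP-hard for any $\rho>10/101$. Stability of BP is guaranteed up to $1/2$. The tractable instances have couplings with $\tanh J$ arbitrarily close to $101/121$, whereas correlation decay requires $\tanh|J|<1/2$.

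Theorem 2 also goes beyond the loop-decay condition of [6, 7]. In a homogeneous instance with all $\rho_e=(1-\epsilon)\rho_c$, a $\Delta$-regular loop has weight $(1-\epsilon)\rho_cM_\Delta(a)^{2/\Delta}$ per edge. This tends to $1-\epsilon$ as $\tau\to0$, so individual loops may decay at an arbitrarily slow exponential rate.

## 5 Conclusion

Polynomial-time guarantees for the full loop series cannot extend past $\rho_c$ unless $\mathrm{NP}=\mathrm{RP}$. This bound is attained for every degree when the range of marginals is wide, and asymptotically for every range when the degree is large. We have not determined the exact threshold for general instances with fixed $\Delta$ and $1/(1+6^\Delta)<\tau<1/2$. We conjecture that it is again $\rho_c$.

## Appendix A. Proof of Theorem 1

Increasing $\tau$ slightly if necessary, assume that it is rational. Decreasing $\rho$, assume that it is rational and that $\rho_c<\rho<1/(\Delta-1)$. All instances below are homogeneous. We build them with real correlations and round these at the end.

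Give each vertex $\Delta$ *slots*, one of which is used by each incident edge. By (4), an empty slot contributes $\kappa$ to the field of its vertex, and an edge of correlation $r$ contributes $g(r)=\kappa-k(r)$. Note that $g(\rho_c)=0$ and $g(\rho)<0$.

**Lemma 2.** *There are a fixed pendant graph and a number $\varphi_0>0$, with $e^{2\varphi_0}$ rational, such that the following holds. For each $\varphi\in[-\varphi_0,\varphi_0]$ there is $r\in(0,\rho)$ such that attaching the pendant to an empty slot, with correlation $r$ on all new edges, and summing out its spins makes that slot contribute the field $\varphi$. If $e^{2\varphi}$ is rational, then $r$ is algebraic.*

The proof is in Section A.1. We *neutralize* a slot by applying Lemma 2 with $\varphi=0$.

We also use the following gadget of Cai et al., which builds on [8].

**Lemma 3** ([11, Lemma 9]). *Let $J>0$ be efficiently approximable, with $(\Delta-1)\tanh J>1$. There is an efficiently approximable $\mu\in(0,1)$ with the following property. Given $t$ and $\varepsilon$, one can draw in time $\mathrm{poly}(t,1/\varepsilon)$ a graph $B$ of maximum degree at most $\Delta$, with $t$ terminals of degree at most $\Delta-1$. With probability at least $3/4$, the law of the terminal spins in the zero-field Ising model on $B$ with coupling $J$ is pointwise within a factor $e^{\pm\varepsilon}$ of*

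$$\frac12\sum_{Y=\pm1}\prod_{i=1}^t\frac{1+\mu Y\sigma_i}2 .$$

The cited lemma concerns the antiferromagnet on a bipartite graph. To obtain this form, keep the terminals on one side and flip the spins on the other. The two terminal means are opposite by spin-flip symmetry.

By (5), Lemma 3 applies to $J_c$. Take $N$ copies of $B$, with correlation $\rho_c$ on all edges. Reserve one empty slot at each terminal and neutralize all other empty slots. Each copy is now a zero-field Ising model with coupling $J_c$. Replacing the law of its terminals by the mixture in Lemma 3 costs a factor $e^{\pm\varepsilon}$ per copy, and introduces one spin $Y$ per copy. Given these spins, the terminals are independent. We use reserved slots in two ways, and neutralize those left over.

- A pendant with field $\varphi$ contributes a factor proportional to $\exp(Y\operatorname{artanh}(\mu\tanh\varphi))$.
- An edge of correlation $r$ between terminals of two copies contributes
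$$\sum_{\sigma,\sigma'}\frac{(1+\mu Y\sigma)(1+\mu Y'\sigma')}4\,e^{J(r)\sigma\sigma'+g(r)(\sigma+\sigma')}\ \propto\ e^{K(r)YY'+b(r)(Y+Y')}.$$

The determinant of the last $2\times2$ matrix is $\mu^2$ times that of the edge factor. Hence $K(r)$ has the sign of $r$. By symmetry, $b(\rho_c)=0$.

**Part (a).** Fix $r=-\frac12\min(\rho,a^{-2})$, so that $K(r)<0$. Choose an integer $\ell$ and $\varphi\in[-\varphi_0,\varphi_0]$ with

$$\ell\operatorname{artanh}(\mu\tanh\varphi)=-b(r).$$

One edge of correlation $r$, together with $\ell$ pendants on each of the two copies, then contributes $e^{K(r)YY'}$ up to a constant. Use $j$ such links in parallel, where $\tanh(j|K(r)|)>1/2$.

Given a cubic graph $\Gamma$ on $N$ vertices, use one copy of $B$ per vertex and $j$ links per edge, so that $t=3j(\ell+1)$. The resulting instance satisfies

$$Z_{\rm Loop}=C^Ne^{\pm\varepsilon N}\sum_{Y}\exp\Big(jK(r)\sum_{(i,i')\in E(\Gamma)}Y_iY_{i'}\Big),$$

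where $C$ does not depend on $\Gamma$. The sum is an antiferromagnetic Ising partition function in the non-uniqueness region of the cubic tree. By Sly and Sun [8, Theorem 2 and the following paragraph], there is $c_0>0$ such that it cannot be approximated within $e^{c_0N}$ in randomized polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

Take $\varepsilon=c_0/4$. Then $B$ is a fixed graph and $n=O(N)$. Only finitely many correlations occur, and all factors in (2) are positive. We may therefore replace $C$ and these correlations by fixed rationals, at a further cost of at most $e^{\pm\varepsilon N}$. This proves (a).

**Part (b).** For any efficiently approximable $K,b>0$, approximating the Ising partition function on multigraphs with coupling $K$ and fields in $\{-b,0,b\}$ is #BIS-hard. This is [11, Lemma 12] after flipping one side of the bipartition; see also [9]. Take

$$K=K(\rho_c),\qquad b=\operatorname{artanh}(\mu\tanh\varphi_0).$$

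Given such a multigraph on $N$ vertices and an accuracy $\varepsilon'$, draw $B$ with $\varepsilon=\varepsilon'/(4N)$ and with $t$ one more than the maximum degree. Represent each edge by an edge of correlation $\rho_c$ between terminals. Represent each nonzero field by a pendant with field $\pm\varphi_0$.

If $B$ satisfies Lemma 3, then $Z_{\rm Loop}$ is within $e^{\pm\varepsilon'/4}$ of the desired partition function times a normalizing factor. This factor is the $N$-th power of the zero-field partition function of $B$, which has an FPRAS [4], times known powers of efficiently approximable constants. The correlations are fixed algebraic numbers in $(0,\rho)$, and rounding them to $O(\log(n/\varepsilon'))$ bits suffices. Taking the median over independent draws of $B$ amplifies the success probability. All correlations are positive, so all $w(F)\ge0$.

Finally, for homogeneous instances with nonnegative correlations, (2) gives

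$$\pi_{\rm Loop}(e\notin E_F)=\frac{Z_{\rm Loop}(G-e)}{Z_{\rm Loop}(G)}\ge\frac1{1+\rho a^2}.$$

These instances are closed under edge deletion. A sampler thus estimates each ratio to any inverse-polynomial relative accuracy, and deleting the edges one at a time gives an FPRAS. ∎

### A.1 Proof of Lemma 2

Take $p$ copies of $K_{\Delta+1}$ with one edge removed. Each has two vertices of degree $\Delta-1$. Join the copies in a chain by bridges at these vertices, and attach one end of the chain to the host slot by a further bridge. Every pendant vertex now has degree $\Delta$, except for one vertex $y$ at the far end.

Let $\varphi(r)$ be the field contributed by the host slot when all new edges have correlation $r$. It is continuous, and $\varphi(0)=\kappa>0$. We show that $\varphi(\rho)<0$ for large $p$.

At $r=\rho$, every pendant vertex has field $\Delta g(\rho)<0$, except that $y$ has the additional field $k(\rho)$. Without this additional field, the pendant would transmit a nonpositive field to the host, by Griffiths' inequality. Now sum out the chain starting from $y$. A block transforms an incoming field $x$ by a map

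$$x\mapsto\frac12\log\frac{A_1e^x+A_2e^{-x}}{A_3e^x+A_4e^{-x}},\qquad A_i>0,$$

which is 1-Lipschitz. A bridge acts by $x\mapsto\operatorname{artanh}(\tanh J(\rho)\tanh x)$, which has Lipschitz constant $\tanh J(\rho)<1$. Therefore

$$\varphi(\rho)\le g(\rho)+k(\rho)\tanh^pJ(\rho),$$

which is negative for large $p$.

Choose $\varphi_0<\min(\kappa,|\varphi(\rho)|)$ with $e^{2\varphi_0}$ rational, and apply the intermediate value theorem. By (2), $e^{2\varphi(r)}$ is the algebraic number $e^{2\kappa}$ times a nonconstant rational function of $r$ with rational coefficients. This gives the last assertion. ∎

## Appendix B. Proof of Theorem 2

By Section 2.1 it suffices to treat $Z_{\rm Loop}$. We verify the hypothesis of Lemma 1, using two classical results.

**Asano–Ruelle lemma** [14]. Let $D,D'\subset\mathbb C$ be open sets containing $0$. Suppose that $A_0+A_1z+A_2z'+A_3zz'\ne0$ on $D\times D'$. Then $A_0+A_3y\ne0$ for every $y$ that is not of the form $-zz'$ with $z\notin D$ and $z'\notin D'$.

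**Grace–Walsh–Szegő theorem.** If a symmetric multi-affine polynomial $f$ satisfies $f(z,\dots,z)\ne0$ on a disk $D$, then it has no zero with all arguments in $D$.

For a vertex $v$, put

$$f_v(z_1,\dots,z_\Delta)=\tau_v(1)\prod_i(1+a_vz_i)+\tau_v(0)\prod_i(1-z_i/a_v)=\sum_{S}M_{|S|}(a_v)\prod_{i\in S}z_i.$$

Define

$$\alpha(x)=\frac{\cosh x}{\sinh((\Delta-1)x)},\qquad\beta(x)=\frac{\sinh x}{\cosh((\Delta-1)x)}.$$

Then $\alpha>\beta$, the function $\alpha$ is decreasing, and $\alpha(\kappa)\beta(\kappa)=\rho_c$. The hypothesis on $\tau$ says that $e^{2\kappa}\ge6$. Call $v$ *heavy* if $s_v:=a_v^{2/\Delta}\ge8/3$, and *light* otherwise.

**Lemma 4.** *For each $v$ there is an open disk $D_v$, with diameter the real interval $(-\alpha_v,\beta_v)$, such that $f_v\ne0$ on $D_v^\Delta$ and*

$$\alpha_v\ge\beta_v,\qquad\alpha_v\ge\alpha(\kappa),\qquad\beta_v\ge\beta(\kappa).$$

*Moreover, $\beta_v=\alpha(\kappa)$ if $v$ is light, and $\beta_v\ge\sqrt2/a_v$ if $v$ is heavy.*

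The proof is in Section B.1. Let $\lambda=\max(\rho/\rho_c,1/2)<1$. We claim that every edge $e=(u,v)$ satisfies

$$-\lambda\beta_u\beta_v\le\rho_e\le\lambda\min(\alpha_u\beta_v,\alpha_v\beta_u).\tag{6}$$

The upper bound holds because both products are at least $\rho_c$. If an endpoint is light, then $\beta_u\beta_v\ge\rho_c$ as well, and the lower bound follows. If both endpoints are heavy, then (1) gives $\rho_e\ge-1/(a_ua_v)\ge-\beta_u\beta_v/2$.

Let $z\notin D_u$. Then $-1/z$ lies in the closed disk with diameter $[-1/\beta_u,1/\alpha_u]$. By (6) and $\beta_u\beta_v\le\alpha_u\alpha_v$,

$$-t\rho_e/z\in\lambda\overline{D_v}\qquad\text{for all }t\in[0,1].$$

Set $\delta=(1-\lambda)\beta(\kappa)^2$ and suppose that $|\zeta-t|<\delta$. Since $|z|\ge\beta(\kappa)$ and $|\rho_e|\le1$, the point $-\zeta\rho_e/z$ differs from $-t\rho_e/z$ by less than $(1-\lambda)\beta(\kappa)$. By convexity it lies in $\lambda\overline{D_v}+(1-\lambda)D_v\subseteq D_v$. Hence $\zeta\rho_e$ is not of the form $-zz'$ with $z\notin D_u$ and $z'\notin D_v$.

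Now form $\prod_vf_v$, with one variable for each incidence of a vertex and an edge, and with unused variables set to zero. This product does not vanish when the variables of each $v$ lie in $D_v$. For each edge $e$ in turn, apply the Asano–Ruelle lemma to its two variables, with $y=\zeta\rho_e$. Each step preserves nonvanishing in the remaining variables. It keeps exactly the terms that use both variables of $e$ or neither, and weights the former by $\zeta\rho_e$. Since $M_1=0$, the final value is $L(\zeta)$. Thus $L$ has no zero at distance less than $\delta$ from $[0,1]$. ∎

### B.1 Proof of Lemma 4

Write $x=\frac12\log s_v\in[0,\kappa]$, $x_1=\frac12\log\frac83$ and $x_2=\frac12\log6\le\kappa$.

*Heavy vertices.* Let

$$D_v=\{z:|1+a_vz|<s_v|1-z/a_v|\}.$$

This is a disk, and solving for its real endpoints gives $\alpha_v=\alpha(x)$ and $\beta_v=\beta(x)$. Since $\tau_v(1)s_v^\Delta=\tau_v(0)$, the second term of $f_v$ is strictly larger in modulus than the first on $D_v^\Delta$. Also $\alpha(x)\ge\alpha(\kappa)$, and

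$$a_v\beta(x)=\frac{s_v-1}{1+s_v^{1-\Delta}}\ge\frac{5/3}{1+9/64}>\sqrt2.$$

It remains to show that $\beta(x)\ge\beta(\kappa)$. For $\Delta=3$,

$$\beta(x_1)^2=\frac{600}{5329}>\frac{150}{1369}=\beta(x_2)^2.$$

The ratio $\beta(x_1)/\beta(x_2)$ increases with $\Delta$, so $\beta(x_1)>\beta(x_2)$ for all $\Delta\geq3$. The function $\beta$ is log-concave. It therefore decreases beyond $x_2$, which gives $\beta(\kappa)\le\beta(x_1)$. Log-concavity on $[x_1,\kappa]$ now gives $\beta(x)\ge\beta(\kappa)$.

*Light vertices.* Let $D_v=\{|z|<\alpha(\kappa)\}$. The zeros of $f_v(z,\dots,z)$ satisfy $z(a_v+s_v\omega/a_v)=s_v\omega-1$ with $\omega^\Delta=-1$. Hence

$$|z|^2=\frac{\cosh2x-\operatorname{Re}\omega}{\cosh(2(\Delta-1)x)+\operatorname{Re}\omega}\ \ge\ R:=\frac{\sinh^2x+\sin^2(\pi/2\Delta)}{\sinh^2((\Delta-1)x)+\cos^2(\pi/2\Delta)},$$

where we used $\operatorname{Re}\omega\le\cos(\pi/\Delta)$. By Grace–Walsh–Szegő and $\alpha(\kappa)\le\alpha(x_2)$, it suffices to show that

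$$R\ge\alpha(x_2)^2=\frac{49}6\cdot\frac{6^{\Delta-1}}{(6^{\Delta-1}-1)^2}.$$

For $\Delta=3$ the right side is $6/25$, and $R=1/(s_v+1+s_v^{-1})\ge24/97>6/25$.

For $\Delta\ge4$ the right side is less than $9\cdot6^{1-\Delta}$. The ratio $\sinh x/\sinh((\Delta-1)x)$ is decreasing in $x$, so

$$R\ge\min\Big\{\frac{\sinh^2x_1}{\sinh^2((\Delta-1)x_1)},\ \tan^2\frac\pi{2\Delta}\Big\}\ge\min\Big\{\Big(\frac38\Big)^{\Delta-1},\ \frac2{\Delta^2}\Big\}\ge9\cdot6^{1-\Delta}.\qquad∎$$

## Appendix C. Proof of Theorem 3

We first show that loops are sparse in a homogeneous attractive instance below the threshold.

**Lemma 5.** *Fix $H_0>0$ and $\eta,\delta\in(0,1)$. For all sufficiently large $\Delta$ and all $H\in[H_0,\Delta]$, the following holds. Consider a homogeneous instance of maximum degree at most $\Delta$ in which every edge has the correlation $r$ given by $k(r)=(1-\eta)\kappa$. Then $\pi_{\rm Loop}(v\in V_F)\le\delta$ for every vertex $v$.*

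The proof is in Section C.1. Again it suffices to treat $Z_{\rm Loop}$. By Theorem 2 we may assume that $e^{2\kappa}<6$, so that $H\le\Delta$.

Choose $H_0$ with $2H_0/\sinh2H_0\ge1-\epsilon/4$. If $H<H_0$, replace $H$ by $H_0$. This enlarges the allowed range of marginals. It multiplies $\rho_c$ by at least $1-\epsilon/4$, because the old value is at most $1/(\Delta-1)$ and the new one is at least $2H_0/((\Delta-1)\sinh2H_0)$.

For $0<k\le\kappa\le1$, the first identity in (3) gives

$$\frac{d\log r}{d\log k}=2k\coth2k+2k\coth(2H-2k)\le2(1+2k)\le6.$$

Choose $\eta$ with $(1-\eta)^6\ge1-\epsilon/4$. The correlation $r$ of Lemma 5 is then at least $(1-\epsilon/4)\rho_c$. Consequently every edge of the input satisfies

$$|\rho_e|\le\frac{1-\epsilon}{(1-\epsilon/4)^2}\,r\le(1-\epsilon/2)\,r.$$

Choose $\delta$ with $(1+\delta)(1-\epsilon/2)\le(1-\delta)^2$, and let $\Delta$ be large enough for Lemma 5. Let $W(F)\ge0$ be the loop weights of the homogeneous instance of Lemma 5 on the input graph. The moments $M_d$ are nondecreasing and $|E_F|\ge|V_F|$. So for $|\zeta|\le1+\delta$,

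$$|w(F)\zeta^{|E_F|}|\le(1-\delta)^{2|V_F|}\,W(F).\tag{7}$$

For $U\subseteq V$, let $\Xi(U)$ and $\Lambda(U)$ be the sums of $W(F)$ and of $w(F)\zeta^{|E_F|}$, respectively, over the loops in the induced graph $G[U]$. Fix $v\in U$, and let $\sum'$ range over the connected loops of $G[U]$ that contain $v$. Lemma 5, applied to $G[U]$, says that

$$1-\frac{\Xi(U\setminus v)}{\Xi(U)}={\sum}'\,W(F)\frac{\Xi(U\setminus V_F)}{\Xi(U)}\le\delta.$$

This holds for all $U$ and $v$, so deleting a vertex multiplies $\Xi$ by at least $1-\delta$. Substituting this bound back gives

$${\sum}'\,W(F)(1-\delta)^{|V_F|}\le\delta.\tag{8}$$

We finish with the usual induction for polymer models [21], proving that $|\Lambda(U)|\ge(1-\delta)|\Lambda(U\setminus v)|>0$. Assume this for all smaller sets. Decomposing a loop according to its component at $v$, and using (7) and (8), we obtain

$$\Big|\frac{\Lambda(U)}{\Lambda(U\setminus v)}-1\Big|\le{\sum}'\,|w(F)\zeta^{|E_F|}|\,(1-\delta)^{-(|V_F|-1)}\le\delta.$$

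This completes the induction. Hence $L(\zeta)=\Lambda(V)\ne0$ for $|\zeta|\le1+\delta$, and Lemma 1 applies. ∎

### C.1 Proof of Lemma 5

Write $k=k(r)$ and $J=J(r)>0$. Let $\langle\cdot\rangle$ denote expectation in the Ising model (4), whose fields satisfy $h_v\ge\eta H$. Put $m_v=\langle\sigma_v\rangle$. We have

$$\tanh(\eta H)\le m_v\le\tanh H.\tag{9}$$

The first bound is Griffiths' inequality. The second is equivalent to $\langle\xi_v\rangle\ge0$, which holds because inserting $\xi_v$ into (2) and expanding gives only nonnegative terms.

Covariances of spins are nonnegative. By the GHS inequality [22], $m_v$ is concave in $t\ge0$ when all fields are multiplied by $t$, and it vanishes at $t=0$. Its derivative at $t=1$ is therefore at most one, which gives

$$\sum_u\operatorname{Cov}(\sigma_u,\sigma_v)\le\frac1{\eta H}.\tag{10}$$

For $e=(u,v)$, equation (2) and the bound $1-1/y\le y-1$ for $y>0$ give

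$$\pi_{\rm Loop}(e\in E_F)=1-\big\langle(1+r\xi_u\xi_v)^{-1}\big\rangle\le r\langle\xi_u\xi_v\rangle.$$

Since $k\le\min(1,H/3)$ and $H\ge H_0$, equation (3) gives $r\cosh^2H\le Ck\le CH/\Delta$, where $C$ depends only on $H_0$. Let $D=\tanh H-\min_um_u$. Summing over the edges at $v$ and using (9) and (10), we get

$$\pi_{\rm Loop}(v\in V_F)\le r\cosh^2H\Big(\frac1{\eta H}+\Delta D^2\Big)\le C\Big(\frac1{\eta\Delta}+HD^2\Big).$$

It suffices to show that $HD^2\to0$ along every sequence of instances with $\Delta\to\infty$. Passing to subsequences, we distinguish two cases.

If $H\to\infty$, then (9) gives $D\le2e^{-2\eta H}$, and the claim follows.

Otherwise, suppose that $H\to H_*\in[H_0,\infty)$ and $\min_um_u\to m_*\in[0,\tanh H_*]$. By (3),

$$\Delta J\to b:=\frac{(1-\eta)H_*}{\tanh H_*},\qquad\Delta k\to b\tanh H_*.$$

Let $v$ attain the minimum of $m_u$, and let $d\le\Delta$ be its degree. Conditioning on the neighbors of $v$ gives

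$$m_v=\Big\langle\tanh\Big(H-dk+J\sum_{u\sim v}\sigma_u\Big)\Big\rangle .$$

By (10), the argument of $\tanh$ has variance at most $J^2\Delta/(\eta H)$, which tends to zero. Hence $m_v\ge\tanh(H-d(k-Jm_v))-o(1)$. Since $\Delta(k-Jm_v)\to b(\tanh H_*-m_*)\ge0$, we obtain

$$m_*\ge\tanh(\eta H_*+bm_*).$$

The function $x\mapsto\tanh(\eta H_*+bx)-x$ is concave on $[0,\tanh H_*]$. It is positive at $0$ and zero at $\tanh H_*$, so it is positive in between. Thus $m_*=\tanh H_*$ and $D\to0$. ∎
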